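\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}[1]{\mathbf E\left[#1\right]}

\title{A Distributed Constant-Factor Approximation for Wireless Capacity
Maximization with Power Control and Carrier Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In capacity maximization with power control, one selects as many as possible of
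$n$ wireless links and assigns them powers that satisfy the SINR constraints.
Kesselheim's constant-factor approximation is centralized. Powers chosen from
the link length alone can lose a factor $\Omega(n)$ when the ratio $\Delta$ of
link lengths is large.

We give a randomized distributed protocol that, with high probability, finds a
constant-factor approximation in $O(\log^6 n)$ synchronous slots, in every
metric space and for every $\Delta$. Powers are unlimited, as in the centralized
problem. A link knows only its length, the model constants, and upper bounds on
$n$ and on the diameter. A listening node obtains one bit per slot, an inaccurate
comparison of the received power with a threshold of its choice, and shares this
bit with the other endpoint of its link.

Neither sensing nor sharing can be omitted. If links learn only whether their own
transmissions succeed, a constant factor requires $\Omega(\sqrt n)$ slots when
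$\Delta$ is unrestricted. If nodes sense with inaccuracy but do not share the
results, it requires $\Omega(n)$ slots on instances with co-located nodes.
\end{abstract}

\section{Introduction}
A wireless network has to decide which links transmit together and how loudly.
In the physical interference model, Kesselheim \cite{K11,K12} showed that these
decisions can be made within a constant factor of the optimum. His algorithm
makes two sweeps. It selects links from short to long and then assigns powers
from long to short. Each step uses exact distances and may depend on all steps
before it. He named the decentralization of this algorithm as an important open
problem \cite{K11}.

The obstacle is that good powers are not a local matter. Every \emph{oblivious}
assignment, in which the power is a function of the link length, loses a factor
$\Omega(n)$ on some instance \cite{FKRV09}. In terms of the ratio $\Delta$ between
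the largest and the smallest length, the best such assignments lose
$\Theta(\log\log\Delta)$ \cite{H09,HHMW13}. One can instead imitate the two sweeps
one length class at a time, but there may be $n$ classes. To our knowledge, no
earlier protocol bounds both its running time and its approximation factor by a
polylogarithmic function of $n$.

In this paper, we obtain a constant factor in polylogarithmic time. All
coordination between different links takes place on the wireless channel, by
carrier sensing. We also show that the two abilities our protocol relies on are
necessary.

\subsection{Formal Description of the Distributed Problem}\label{sec:model}
There are at most $n$ links $i=(s_i,r_i)$, of lengths $l_i=d(s_i,r_i)>0$, in a
metric space. Their endpoints are called nodes. Nodes are distinct devices but may
be located at the same point. A signal sent from $u$ at power $p>0$ arrives at $v$
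with power $p/d(u,v)^\alpha$, which is infinite at distance zero. A set $\cL$ of
links is \emph{admissible} if there are positive powers with
\[
\frac{p_i}{l_i^\alpha}\ \ge\ \beta\Bigg(N+\sum_{j\in\cL\setminus\{i\}}
\frac{p_j}{d(s_j,r_i)^\alpha}\Bigg)\qquad\text{for all }i\in\cL .
\]
Here $\alpha,\beta>0$ are constants and $N\ge0$ is the noise. As in \cite{K11},
powers are unlimited. We write $\OPT$ for the largest size of an admissible set.

All links run the same randomized protocol in synchronous slots and start
together. They have no identifiers and do not know their positions. We assume the
following.
\begin{description}
\item[Knowledge.] A link knows its length, the number $n\ge2$, the model
constants, and a common upper bound on the diameter. This bound may be arbitrarily
loose, and we use it as the unit of length.
\item[Carrier sensing.] In each slot, a node either transmits at a power of its
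choice or listens with a threshold $\theta>0$ of its choice. It is told ``busy''
if the total received power, including noise, exceeds $\theta$, and ``idle'' if
this power is at most $\theta/\eta$. Here $\eta\ge1$ is a constant. In between, the
answer is chosen by an adversary who knows everything except future coin flips.
\item[Feedback.] The two endpoints of a link share their coins and their sensing
results.
\end{description}
In the end, each link has to know whether it is selected and which power to use.
Feedback within a link is customary in distributed power control \cite{FM93}. We
need one bit per slot in each direction.

Logarithms are binary. ``With high probability'' (whp) means with probability at
least $1-n^{-c}$ for any fixed $c$. Hidden constants may depend on $\alpha$,
$\beta$, $\eta$ and $c$. The distance to a link is the distance to its nearer
endpoint, and $d(i,j)$ is the least distance between endpoints of $i$ and $j$.

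\subsection{Our Results}
In this model, we give a protocol that runs for $O(\log^6n)$ slots and whp selects
$\Omega(\OPT)$ links together with feasible powers (Theorem~\ref{thm:main}). It
works in every metric space and for all $\alpha,\beta>0$. Neither bound depends on
$\Delta$. By repetition, we get a distributed $O(1)$ approximation for $k$ channels
and a distributed $O(\log n)$ approximation for scheduling all links. Both spend
$O(\log^6n)$ slots per computed set (Corollary~\ref{cor:schedule}).

The protocol rests on a structural distinction. Call a link \emph{free} if no much
shorter link lies close to one of its endpoints. For free links, the two sweeps
can be run at all scales in parallel. The other links of an optimal solution can
either be charged to the free links picked in this way, or they lie in
\emph{chains} of links nested around a common point. Within a chain, link
selection becomes interval scheduling, and a suitable power can be computed from
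the position in the chain and one offset. We show that all chains can number their
links quickly although the gaps between their scales are unknown and unbounded. In
particular, each power in our solution is determined by the link's length and
$O(\log n)$ further bits.

We complement this by two lower bounds. Suppose carrier sensing is replaced by
free acknowledgements. Then $T$ slots give no better ratio than
$\Omega(\sqrt n/T)$, even on a line, when $\Delta$ is unrestricted
(Theorem~\ref{thm:ack}). Suppose instead that sensing results are not shared and
$\eta>1$. Then the ratio is $\Omega(\sqrt{n/T})$ on planar instances with
co-located nodes (Theorem~\ref{thm:feedback}).

\subsection{Related Work}
The centralized constant-factor approximation was proved for fading metrics in
\cite{K11} and for general metrics in \cite{K12}. The iteration of Foschini and
Miljanic \cite{FM93} finds powers in a distributed way, but only for a set that is
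already admissible. Chaporkar and Proutiere \cite{CP13} obtain throughput-optimal
schedules without message passing, but not in polylogarithmic worst-case time.

Most distributed approximation algorithms use oblivious powers. For fixed powers,
scheduling can be approximated within $O(\log n)$ \cite{KV10,HM11b}. Against
optimal powers, Halld\'orsson et al.\ \cite{HHMW13} achieve
$O(\log\log\Delta\cdot\log n)$. The loss due to oblivious powers in scheduling is
studied further in \cite{HT15}. For capacity, Dinitz \cite{D10} introduced an
approach based on no-regret learning. \'Asgeirsson and Mitra \cite{AM11} showed
that it gives $O(1)$ against uniform powers and $O(\log\Delta)$ against optimal
ones.

Two papers are closest to ours. Pei and Vullikanti \cite{PV12} use carrier
sensing, without feedback, to get a constant factor against \emph{uniform} powers
in the plane. Halld\'orsson and Mitra \cite{HM12} implement Kesselheim's selection
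rule on link sets that arise in connectivity problems. They measure his condition
by letting links transmit at linear power in both directions. Both papers handle
the length classes one after another, so their running times grow with
$\log\Delta$. We borrow the measurement from \cite{HM12}. Doubling transmission
probabilities and the randomized simulation of full duplex appear in \cite{PV12}.
Communication by sensing alone is known from the beeping model on graphs
\cite{CK10}.

\section{Admissible Sets in General Metrics}
We need only one property of the optimum. It is essentially the one used in
\cite{K12}; see also \cite{HM11a}. We include a proof that covers all $\beta>0$.

\begin{proposition}\label{prop:sparse}
Every admissible set $\cL$ has a subset $\cL^*$ with $|\cL^*|\ge|\cL|/2$ such that,
for every point $x$ and every $\rho>0$,
\[
\sum_{j\in\cL^*:\ l_j\ge\rho}\left(\frac{\rho}{\rho+d(x,j)}\right)^\alpha
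\le 1+\frac{2^{\alpha+1}}{\beta}.
\]
In particular, only $O(1)$ links of $\cL^*$ of length at least $\rho$ are within
distance $\rho$ of $x$.
\end{proposition}

\begin{proof}
Fix feasible powers and let $a_{ji}=(p_j/p_i)(l_i/d(s_j,r_i))^\alpha$. Then
$\sum_{j\ne i}a_{ji}\le1/\beta$. Consider two links with lengths $m\le M$ and
distance $\delta=d(i,j)$. Both endpoints of the shorter link are within $\delta+m$
of one endpoint of the longer link, and within $\delta+m+M$ of the other. Hence
\[
a_{ij}a_{ji}\ge\left(\frac{m}{\delta+m}\cdot\frac{M}{\delta+m+M}\right)^\alpha
\ge w_{ij}^2,\qquad\text{where }w_{ij}=\left(\frac m{\delta+2m}\right)^\alpha .
\]
So $a_{ij}+a_{ji}\ge2w_{ij}$ and $\sum_i\sum_{j\ne i}w_{ij}\le|\cL|/\beta$. Let
$\cL^*$ consist of the links with $\sum_{j\ne i}w_{ij}\le2/\beta$. These are at
least half of all links.

Among the links in the claimed sum, let $i$ be nearest to $x$. Its term is at most
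$1$. Every other link $j$ in the sum has $d(i,j)\le2d(x,j)$, so its term is at most
$2^\alpha w_{ij}$.
\end{proof}

\section{Probes, Beeps, and Scales}
We first dispose of the noise. All thresholds of the probes below, and all signals
$p_i/l_i^\alpha$ in our solutions, will be at least some $\vartheta>0$ that depends
only on $n,\alpha,\beta,\eta$. By multiplying all powers and thresholds by one
factor fixed in advance, we may assume $N\le\vartheta/(16\eta+2\beta)$.

In a \emph{probe}, every node $v$ chooses both a power, possibly zero, and a
threshold $\theta$. Let $I(v)$ be the total power arriving at $v$ from nodes of
\emph{other} links, and let $\kappa=16\eta$. The answer must be positive if
$I(v)>\theta$ and negative if $I(v)\le\theta/\kappa$.

\begin{observation}\label{obs:probe}
Whp, the links can obtain distinct $O(\log n)$-bit identifiers and carry out every
probe in $O(\log n)$ slots.
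\end{observation}

\begin{proof}
Each link draws a random word of $\Theta(\log n)$ bits once. By a Chernoff bound,
whp every ordered pair of links has the pattern $(0,1)$ in at least an eighth of
the positions. A probe uses one slot per position. Links with bit $1$ transmit,
and links with bit $0$ listen with threshold $\theta/8$. The answer is positive if
some slot is busy. If $I(v)>\theta$, then by averaging some listening slot carries
more than $\theta/8$. If $I(v)\le\theta/\kappa$, every such slot carries at most
$\theta/(8\eta)$, including noise.
\end{proof}

Let $K$ be the smallest power of two with $K\ge100n$ and $K^\alpha\ge Cn$, where
$C=C(\alpha,\beta,\eta)$ is sufficiently large. Thus $\log K=O(\log n)$. In a probe,
a node \emph{beeps with strength $q$} by using power $q^\alpha$. It \emph{listens
with sensitivity $\sigma$} by using threshold $\sigma^{-\alpha}/2$. As there are at
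most $2n$ nodes,
\begin{equation}\label{eq:beep}
\begin{aligned}
&v\text{ hears a beep}&&\text{if }d(u,v)\le q_u\sigma_v\text{ for some beeping }u,\\
&v\text{ hears nothing}&&\text{if }d(u,v)\ge Kq_u\sigma_v\text{ for all beeping }u.
\end{aligned}
\end{equation}
A link knows its own beeps and its length. It can therefore include its own nodes
in \eqref{eq:beep} by computation, and it does so unless we say otherwise.

We will often let a set of links compute the OR of one bit each. With $O(\log n)$
such steps they can find the maximum or minimum of $O(\log n)$-bit keys, bit by
bit. In particular, they can elect a link or broadcast a number.

The \emph{scale} $\lambda_i$ of link $i$, and of its nodes, is the power of $K$ with
$\lambda_i\le l_i<K\lambda_i$. We split the links by the residue of
$\log_K\lambda_i$ modulo $30$ and treat the residues one after another. Until
Section~\ref{sec:factor}, we consider one nonempty residue class. So
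\emph{distinct scales differ by a factor of at least $K^{30}$}. We fix a set
$\cL^*$ by applying Proposition~\ref{prop:sparse} to a largest admissible subset of
this class.

Our first task is to detect links of smaller scale near a node. They have to be
told apart from any number of nearby endpoints of longer links.

\begin{proposition}\label{prop:flag}
With $O(\log^2n)$ probes, nodes can be flagged so that whp the following holds for
each node $v$. If $v$ is flagged, there is a node of smaller scale within distance
$K^{-3}\lambda_v$. If $v$ is not flagged, there is none within $K^{-5}\lambda_v$.
\end{proposition}

\begin{proof}
Let $H=\lceil\log 2n\rceil$. For each $h\in\{0,\dots,H\}$, repeat the following
trial $O(\log n)$ times. Each node marks itself independently with probability
$2^{-h}$. The marked nodes beep twice with strength $1$, and each node $v$ listens
with sensitivities $K^{-4}\lambda_v$ and $K^{-2}\lambda_v$. A node that hears
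nothing the second time is \emph{lonely}. In a third probe, the lonely nodes beep
with strength $1$, and $v$ listens with sensitivity $K^{-4}\lambda_v$. We flag $v$
if it hears a beep in both the first and the third probe of some trial.

If $v$ is flagged, a marked node $x$ and a lonely node $u$ are within
$K^{-3}\lambda_v$ of $v$. Then $K^{-2}\lambda_u<d(u,x)\le2K^{-3}\lambda_v$, so
$\lambda_u<\lambda_v$.

Conversely, let a link $j$ of smaller scale be within $K^{-5}\lambda_v$ of $v$. The
balls of radius $\lambda_j/K$ around $s_j$ and $r_j$ are disjoint, and both lie in
the ball of radius $K^{-4}\lambda_v$ around $v$. For a suitable $h$, the latter ball
contains exactly one marked node with constant probability. In that case $s_j$ or
$r_j$ is lonely, and $v$ is flagged.
\end{proof}

A link is \emph{free} if neither endpoint is flagged. From now on, we assume that
the events in Observation~\ref{obs:probe} and Proposition~\ref{prop:flag} hold.

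\section{Selection and Power Control for Free Links}
A free link $i$ multiplies its powers and thresholds by
$\mu_i=\lambda_i^{-\alpha/2}$. This decouples the scales.

\begin{observation}\label{obs:scales}
Suppose only free links transmit, and each node of a link $j$ uses power at most
$K^{5\alpha}\lambda_j^{\alpha/2}$. Then an endpoint of a free link $i$ receives at
most $K^{-\alpha}\mu_i$ from all other scales together.
\end{observation}

\begin{proof}
For $\lambda_j\ne\lambda_i$, we have
$d(i,j)\ge K^{-5}\max\{\lambda_i,\lambda_j\}\ge K^{10}\sqrt{\lambda_i\lambda_j}$.
So each node of $j$ contributes at most $K^{-5\alpha}\mu_i$.
\end{proof}

Let $\tau=\min\{1,\,1/(16\cdot3^\alpha\beta\kappa(3+4\beta))\}$. We build a
\emph{tentative} set $\cT$ and an \emph{accepted} set $\cA\subseteq\cT$ in phases
$b=0,\dots,\log K-1$. At the start of phase $b$, the free links with
$\lfloor\log(l_i/\lambda_i)\rfloor=b$ become active. The phase has rounds
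$h=0,\dots,H$, each consisting of the following steps.
\begin{enumerate}
\item Each active link joins $\cT$ with probability $2^{h-H}$ and then is no longer
active.
\item In one probe, both endpoints of every $j\in\cT$ transmit at power
$\mu_jl_j^\alpha$.
\item A link $i$ that has just joined $\cT$ uses threshold $\tau\mu_i$ at both
endpoints. It joins $\cA$ if both answers are negative. An active link $i$ uses
threshold $\tau\mu_i/\kappa$ at both endpoints. It is discarded if an answer is
positive.
\end{enumerate}
After the last phase, every free link is in $\cT$ or has been discarded.

To set the powers in $\cA$, we go through all rounds in reverse order. The senders
whose powers are already fixed transmit at these powers. The receiver of each link
$i$ accepted in the current round probes with thresholds
$\mu_i,2\mu_i,4\mu_i,\dots$, up to the first one that is at least
$K^{3\alpha}\mu_i$. Let $\theta_i$ be the smallest threshold with a negative answer,
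or the largest threshold if there is none. We set
\[
p_i=4\beta\,\theta_i\,l_i^\alpha .
\]
All of this takes $O(\log^3n)$ probes, and Observation~\ref{obs:scales} applies
throughout.

\subsection{Feasibility of the Solution}
The next proof adapts the feasibility argument of \cite{K11} to parallel rounds and
inaccurate measurements.

\begin{proposition}\label{prop:freefeasible}
The powers $p_i$ satisfy the SINR constraints on $\cA$.
\end{proposition}

\begin{proof}
Fix a scale $\lambda$ and let $\mu=\lambda^{-\alpha/2}$. All sums range over accepted
links of this scale. Write $j\prec i$ if $j$ was accepted in an earlier round than
$i$, and $j\preceq i$ if $j\ne i$ was accepted no later than $i$. The acceptance test
gives
\begin{equation}\label{eq:cond}
\sum_{j\preceq i}\left(\frac{l_j^\alpha}{d(s_j,v)^\alpha}
+\frac{l_j^\alpha}{d(r_j,v)^\alpha}\right)\le\tau\qquad\text{for }v\in\{s_i,r_i\}.
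\end{equation}
Let $J_i=\sum_{k\succ i}p_k/d(s_k,r_i)^\alpha$ and
$Q_i=\sum_{j\preceq i}p_j/d(s_j,r_i)^\alpha$. Both are finite by \eqref{eq:cond}. The
power measured by $r_i$ lies between $J_i$ and $J_i+\mu$. Either $\theta_i=\mu$, or
the threshold $\theta_i/2$ gave a positive answer. Therefore
\begin{equation}\label{eq:upper}
p_i\le8\beta\kappa\,(J_i+\mu)\,l_i^\alpha .
\end{equation}
Let $P=\sum_ip_i$. By \eqref{eq:cond}, we have $\sum_iJ_il_i^\alpha\le\tau P$. Summing
\eqref{eq:upper} and using $8\beta\kappa\tau\le1/2$ yields
$P\le16\beta\kappa n\mu(K\lambda)^\alpha\le K^{2\alpha}\mu\lambda^\alpha$. Hence
$J_i\le K^{2\alpha}\mu$, and the largest threshold gives a negative answer. It
follows that $J_i\le\theta_i$.

It remains to bound $Q_i$. For $j\preceq i$, we have $l_j\le d(s_j,r_i)$ by
\eqref{eq:cond}. So $d(s_k,r_i)\le3\max\{d(s_k,r_j),d(s_j,r_i)\}$ for every $k$,
including $k=i$. This gives
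\[
\sum_{j\preceq i,\ j\prec k}\frac{l_j^\alpha}{d(s_k,r_j)^\alpha d(s_j,r_i)^\alpha}
\le\frac{3^\alpha}{d(s_k,r_i)^\alpha}\sum_{j\preceq i,\ j\prec k}
\left(\frac{l_j^\alpha}{d(s_k,r_j)^\alpha}+\frac{l_j^\alpha}{d(s_j,r_i)^\alpha}\right)
\le\frac{2\cdot3^\alpha\tau}{d(s_k,r_i)^\alpha}.
\]
We insert \eqref{eq:upper} into the definition of $Q_i$ and exchange the sums. Since
$\sum_kp_k/d(s_k,r_i)^\alpha=J_i+4\beta\theta_i+Q_i$, we get
\[
Q_i\le8\beta\kappa\Big(\tau\mu+2\cdot3^\alpha\tau\,(J_i+4\beta\theta_i+Q_i)\Big)
\le\frac{(2+4\beta)\theta_i+Q_i}{3+4\beta}.
\]
Thus $Q_i\le\theta_i$. The other scales and the noise also contribute at most
$\theta_i$ each. The total is at most $4\theta_i$, while the signal is
$4\beta\theta_i$.
\end{proof}

\subsection{Size of the Solution}
Let $Z$ be the set of senders of the links in $\cT$.

\begin{proposition}\label{prop:freesize}
\begin{enumerate}
\item[(a)] $\Ex{|\cT|}\le4\,\Ex{|\cA|}$.
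\item[(b)] The number of free links in $\cL^*$ is $O(|\cT|)$.
\item[(c)] Every link $i$ that is not free is within distance $2K^{-3}\lambda_i$ of a
node of $Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix a free link $i$. Let $E_h$ be the event that $i$ is active at the start of
round $h$ of its phase and that $I(v)\le\tau\mu_i/\kappa$ holds at both its endpoints
in this round. This event is independent of the coin of $i$ in round $h$. If $E_h$
holds and $i$ joins $\cT$ in round $h$, it is accepted. On the other hand, $i$ can be
active in round $h+1$ only if $E_h$ holds. Hence
\[
\Pr[i\text{ joins }\cT\text{ in round }h+1]\le2^{h+1-H}\Pr[E_h]
\le2\Pr[i\text{ joins }\cA\text{ in round }h].
\]
The rounds with $h=0$ add at most $n2^{-H}\le1/2$ links in expectation. So
$\Ex{|\cT|}\le2\Ex{|\cA|}+1/2$. Moreover, $|\cT|\ge1$, because links of the smallest
scale are free and no link is discarded while $\cT$ is empty. The claim follows.

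(b) When $i$ is discarded, one of its endpoints receives more than
$\tau\mu_i/\kappa^2$. At least half of this comes from its own scale, by
Observation~\ref{obs:scales}. Consequently,
\begin{equation}\label{eq:blocked}
\sum_{j\in\cT:\ \lambda_j=\lambda_i,\ l_j\le2l_i}
\min\left\{1,\frac{l_j^\alpha}{d(i,j)^\alpha}\right\}\ge\frac{\tau}{4\kappa^2}.
\end{equation}
Sum this over the discarded links $i\in\cL^*$. Each $j\in\cT$ contributes $O(1)$ in
total, by Proposition~\ref{prop:sparse} with $\rho=l_j/2$ and $x\in\{s_j,r_j\}$.

(c) By \eqref{eq:blocked}, every free link of scale $\lambda$ is within $K^2\lambda$
of a link in $\cT$ of the same scale. Starting at $i$, use
Proposition~\ref{prop:flag} to pass to links of ever smaller scale until a free link
is reached, and then pass to $Z$. The first step has length at most
$K^{-3}\lambda_i$. The rest, including the lengths of the links visited, has length
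at most $4K^{2-30}\lambda_i$.
\end{proof}

\section{Selection and Power Control in Chains}
Free links do not suffice. If each link has an endpoint close to the next shorter
one, all links may be admissible while only one is free. We now treat such nested
links. By Proposition~\ref{prop:freesize}(a), we can afford to lose $O(|Z|)$ links.

These losses are counted as follows. For an integer $e$, an \emph{$e$-cluster} is a
connected component of the graph on $Z$ that joins nodes at distance at most $K^e$.
Its diameter is less than $K^{e+1}$.

\begin{fact}\label{fact:merge}
For $w\ge1$, there are at most $2w|Z|$ pairs $(e,Y)$ such that $Y$ is an $e$-cluster
but not an $(e+w)$-cluster.
\end{fact}

\begin{proof}
Let $\nu_e$ be the number of $e$-clusters. For fixed $e$, there are at most
$2(\nu_e-\nu_{e+w})$ such pairs. The sum over $e$ telescopes in each residue class
modulo $w$.
\end{proof}

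\subsection{Forming the Chains}
Each $z\in Z$ independently draws a \emph{height} $h(z)\in\{0,\dots,H\}$ with
$\Pr[h(z)\ge h]=2^{-h}$. All beeps in this subsection have strength $1$.

First, all of $Z$ beeps, and both endpoints of each link $i$ listen with sensitivity
$K^{-2}\lambda_i$. The link continues only if exactly one endpoint hears a beep. We
call this endpoint its \emph{tip} $t_i$ and the other one its \emph{anchor} $a_i$.
Then we run two tests for each $h$.
\begin{enumerate}
\item The nodes of height exactly $h$ beep. The tip listens with sensitivity
$K^{-2}\lambda_i$ and passes if it hears a beep.
\item For each position of the identifiers and each bit value, the nodes of height
at least $h$ that have this value beep. The tip listens with sensitivity
$K^{20}\lambda_i$ and passes if in no position it hears both values.
\end{enumerate}
Suppose $i$ passes both tests for some $h$. By \eqref{eq:beep}, the ball of radius
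$K^{20}\lambda_i$ around $t_i$ has a unique highest node $z\in Z$, its height is $h$,
and
\begin{equation}\label{eq:chain}
d(t_i,z)\le\lambda_i/K,\qquad d(a_i,z')>K^{-2}\lambda_i\quad\text{for all }z'\in Z .
\end{equation}
We say that $i$ belongs to the \emph{chain} with \emph{center} $z$ and height $h$. The
largest scale in this chain is denoted by $\Lambda_z$.

\begin{proposition}\label{prop:chains}
Given $\cT$, the expected number of links of $\cL^*$ that belong to chains is at least
$|\cL^*|/8-O(|\cT|)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:freesize}(b), we may ignore free links. Let $i\in\cL^*$ be
another link. It has an endpoint $v$ within $2K^{-3}\lambda_i$ of some $z\in Z$.

Suppose first that some $z'\in Z$ satisfies
$K^{-2}\lambda_i<d(v,z')\le K^{21}\lambda_i$. With $K^e=K^{-4}\lambda_i$, we have
$K^{e+1}\le d(z,z')\le K^{e+26}$. So the $e$-cluster $Y$ of $z$ is not an
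$(e+26)$-cluster, and we charge $i$ to $(e,Y)$. All links charged to this pair have
the same scale $\lambda$ and are within $\lambda$ of a fixed node of $Y$. By
Proposition~\ref{prop:sparse} and Fact~\ref{fact:merge}, only $O(|Z|)$ links are
charged in total.

Otherwise, all $m\ge1$ nodes of $Z$ within $K^{21}\lambda_i$ of $v$ are within
$K^{-2}\lambda_i$ of $v$. Then $v$ becomes the tip, and $i$ joins a chain whenever
these nodes have a unique highest one. For $h=\lceil\log2m\rceil$, exactly one of them
has height at least $h$ with probability $m2^{-h}(1-2^{-h})^{m-1}\ge1/8$.
\end{proof}

\begin{fact}\label{fact:dist}
Let $z$ be the center of a chain.
\begin{enumerate}
\item[(a)] Each link $i$ of the chain has
$0.99\lambda_i\le d(a_i,z)\le1.01K\lambda_i$. Each node $v$ of smaller scale in the
chain has $\lambda_i/2\le d(a_i,v)\le2K\lambda_i$.
\item[(b)] Every other center $z'$ with $h(z')\ge h(z)$ has
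$d(z,z')\ge K^{20}\Lambda_z/2$. If $h(z')=h(z)$, nodes of the two chains are at
distance at least $K^{19}\max\{\Lambda_z,\Lambda_{z'}\}$.
\item[(c)] Each link $i$ of a higher chain has $d(a_i,z)\ge K^{19}\Lambda_z$.
\end{enumerate}
\end{fact}

\begin{proof}
Part (a) follows from \eqref{eq:chain} and the triangle inequality. For (b), take a
link $i$ of scale $\Lambda_z$ in the chain and recall that $z$ is the unique highest
node within $K^{20}\lambda_i$ of $t_i$. The second claim of (b) then follows from (a).
In (c), if $\lambda_i>\Lambda_z$, then \eqref{eq:chain} gives
$d(a_i,z)\ge K^{28}\Lambda_z$. Otherwise $a_i$ is within $2K\Lambda_z$ of its own
center, and (b) applies.
\end{proof}

\subsection{Communication in a Chain}
We process the heights in decreasing order. All chains of the current height work in
parallel, and the other links are silent unless we say otherwise.

A \emph{group} consists of all links of one chain and one scale. All groups can
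compute an OR in a single probe. To this end, anchors beep with strength
$\sqrt{\lambda_i}$ and listen with sensitivity $3K\sqrt{\lambda_i}$. Anchors of one
group are within $3K\lambda_i$ of each other. Anchors of different groups are at
distance at least $\max\{\lambda_i,\lambda_j\}/2$ if their scales differ, and at least
$K^{19}\lambda_i$ otherwise. Both bounds exceed $3K^2\sqrt{\lambda_i\lambda_j}$.

Communication between groups is harder because the gap to the next scale is unknown.
Consider a set of \emph{members}, at most one from each group, ordered in each chain
by decreasing scale. A labeling $g$ of the members is \emph{proper} if, in each chain,
it starts at $0$ and increases by $0$ or $1$ from one member to the next. The members
of one chain with one label form a \emph{segment}.

\begin{observation}\label{obs:audible}
Let $g$ be proper. Suppose that some members $i$ beep from their anchors with strength
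$K^{3g_i}\lambda_i$. Let a node $v$ of a chain of the current height listen with
sensitivity $2K^{1-3\gamma}$, where $\gamma\ge0$ is an integer. Then $v$ hears a beep if
some beeping $i$ has $g_i\ge\gamma$ and $d(a_i,v)\le2K\lambda_i$. It hears nothing if
every beeping $i$ satisfies one of the following:
\begin{enumerate}
\item[(i)] $i$ belongs to another chain;
\item[(ii)] $g_i<\gamma$ and $d(a_i,v)\ge\lambda_i/2$;
\item[(iii)] $g_i\le\gamma+m+1$ and $d(a_i,v)\ge K^{30m}\lambda_i/2$ for some $m\ge1$.
\end{enumerate}
\end{observation}

\begin{proof}
The first claim follows from \eqref{eq:beep}. For the second, we need
$d(a_i,v)\ge2K^{2+3(g_i-\gamma)}\lambda_i$. This is immediate in cases (ii) and (iii).
In case (i), let $z'$ be the center for $i$. Properness gives
$K^{3g_i}\lambda_i\le\Lambda_{z'}$, and Fact~\ref{fact:dist}(b) applies.
\end{proof}

Let member $j$ listen at its anchor with $\gamma=g_j$, ignoring its own beep. Members of
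earlier segments fall under (ii), and a member $m$ places after $j$ falls under (iii).
So $j$ learns exactly whether an \emph{earlier member of its own segment} beeps. The
conditions in \eqref{eq:beep} depend only on the products $q_u\sigma_v$. By exchanging
strengths and sensitivities, $j$ therefore learns whether a \emph{later} member of its
segment beeps. In particular, all segments can compute an OR with two probes.

\begin{proposition}\label{prop:number}
With $O(\log^3n)$ probes, whp every member learns its position $0,1,2,\dots$ among the
members of its chain.
\end{proposition}

\begin{proof}
We start with all labels equal to $0$, and each member draws a random $O(\log n)$-bit
priority. In one iteration, each segment elects its member of highest priority as a
pivot. The pivot beeps in both directions. This splits the segment into at most three
nonempty parts, namely the earlier members, the pivot, and the later members. After two
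more ORs, each member knows the number of parts of its segment and the index of its own
part.

We now number the parts consecutively along the chain. For $m=1,\dots,H$, the labeling
$\lfloor g/2^m\rfloor$ is proper. Each of its segments consists of at most two segments
of $\lfloor g/2^{m-1}\rfloor$. These two broadcast their numbers of parts. All members
record the sum, and those in the second one add the first number to their index. After
$O(\log^2n)$ probes, the indices form a proper labeling whose segments are the parts.

The pivots form a random binary search tree, which has depth $O(\log n)$ whp
\cite{SA96}. After this many iterations, all segments are singletons.
\end{proof}

\subsection{Selecting the Links}
Each group elects a leader. The leaders number themselves by
Proposition~\ref{prop:number} and tell their groups. Consider a chain with center $z$
and scales $\lambda^{(0)}>\lambda^{(1)}>\cdots$. For a link $j$ of this chain, let $x_j$
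be the position of its group, and let
\[
y_j^*=\max\{y:\lambda^{(y)}\ge d(t_j,z)\}\ \ge\ x_j .
\]
Thus $y_j^*$ tells how deep the tip of $j$ reaches into the chain.

All tips can estimate this number at the same time. A query consists of three probes,
one for each residue modulo $3$. In each of them, the leaders whose positions have this
residue beep as in Observation~\ref{obs:audible}, using positions as labels. Each tip
chooses its own $\gamma$ and answers yes if it hears all three probes.

If $\gamma\le y_j^*-2$, the answer is yes because of the leaders $\gamma$, $\gamma+1$ and
$\gamma+2$. If $\gamma\ge y_j^*$, the answer is no. Indeed, one probe involves neither
leader $y_j^*$ nor leader $y_j^*+1$. The leaders before $y_j^*$ fall under (ii). For
$m\ge1$, leader $y_j^*+1+m$ falls under (iii), as $d(t_j,z)>\lambda^{(y_j^*+1)}$.

Treating $-1$ as a yes and $n$ as a no, binary search finds a no directly preceded by a
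yes. This value is $y_j^*-1$ or $y_j^*$. Adding $2$ gives
$y_j\in\{y_j^*+1,y_j^*+2\}$, and we assign to $j$ the integer interval $[x_j,y_j]$.

Each group now elects a new leader with smallest $y_j$. Among the intervals of these
leaders, we select disjoint ones in steps $m=1,\dots,H$. In step $m$, consider a block
$[b2^m,(b+1)2^m)$. Its \emph{candidates} are the intervals that lie in the block and
meet both halves. The leaders with positions in the block form a segment of the labeling
$\lfloor x/2^m\rfloor$. They compute the last point covered by a selected interval in the
first half and the first such point in the second half. Now each candidate knows whether
it is disjoint from all selected intervals. If there are such candidates, one of them is
elected and selected. All steps together take $O(\log^2n)$ probes.

Let $\cS$ be the set of links selected in this way, over all heights.

\begin{proposition}\label{prop:intervals}
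If a chain contains $k$ links of $\cL^*$, it contains $\Omega(k)$ links of $\cS$.
Furthermore, if $i$ comes $m\ge1$ places after $j$ among the selected links of the chain
with center $z$, then
\begin{equation}\label{eq:gap}
d(t_j,z)\ge K^{30m}\lambda_i .
\end{equation}
\end{proposition}

\begin{proof}
A link with $x\in[x_j,y_j^*]$ has length at least $\lambda^{(x)}$ and is within
$\lambda^{(x)}$ of $z$. By Proposition~\ref{prop:sparse}, this holds for $O(1)$ links of
$\cL^*$. Since $y_j\le y_j^*+2$, every integer also lies in $O(1)$ of the intervals
$[x_j,y_j]$ with $j\in\cL^*$. Hence $\Omega(k)$ of them are pairwise disjoint. Replacing
each link by its leader only shortens them.

Let $J$ be one of the resulting intervals. It has at least two points, so it is a
candidate in exactly one step. It meets an interval $J'$ that is selected in this step or
earlier. If $J\not\subseteq J'$, then $J$ contains an end of $J'$. If $J\subseteq J'$,
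both are candidates of the same block, and $J$ contains the middle of this block. So each
$J'$ accounts for at most three of the disjoint intervals.

Finally, the next selected link after $j$ has position at least $y_j^*+2$. Together with
$d(t_j,z)>\lambda^{(y_j^*+1)}$, this gives \eqref{eq:gap}.
\end{proof}

\subsection{Powers and Feasibility}
We assign a strength $q_j$ to each $j\in\cS$, at first as if all links transmitted from
anchor to tip. When a chain with center $z$ is processed, the strengths in higher chains
are already fixed. Let $F(z)$ be the maximum of $1$ and of all values $q_i/d(a_i,z)$ with
$i\in\cS$ in a higher chain.

These links $i$ beep from their anchors with strength $q_i$. Each selected link $j$ of the
chain listens at its tip with sensitivities $K^{-e}$. By binary search, it finds an
integer $e_j\ge0$ at which it heard nothing, such that $e_j=0$ or it heard a beep at
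$e_j-1$. By Fact~\ref{fact:dist}(c), the distances $d(a_i,t_j)$ and $d(a_i,z)$ agree up
to a factor of $2$. So \eqref{eq:beep} gives $F(z)/2\le K^{e_j}\le2K^2F(z)$.

The selected links also compute their positions $g_j$ among the selected links of their
chain, by Proposition~\ref{prop:number}. We set
\[
q_j=K^{e_j+7(g_j+1)}\lambda_j\qquad\text{and}\qquad\varphi_j=q_j/l_j .
\]
By \eqref{eq:chain}, we have $q_i/d(a_i,z)\le K^2q_i/\lambda_i$. The exponents therefore
grow by $O(n)$ per height. So the binary search can be confined to a range of size
$O(n\log n)$ and takes $O(\log n)$ probes.

After the last height, there is one final test. All links of $\cS$ beep from their anchors
with their strengths. Each tip $t_j$ listens with sensitivity $K/\varphi_j$, ignoring its
own link. Let $\cB$ be the set of links that hear nothing. Let $\cB_1\subseteq\cB$ contain
the links whose anchor is the sender, and let $\cB_2=\cB\setminus\cB_1$.

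\begin{proposition}\label{prop:chainfeasible}
The SINR constraints hold on $\cB_1$ with powers $q_j^\alpha$ and on $\cB_2$ with powers
$\varphi_j^{-\alpha}$. Moreover, $|\cB|\ge|\cS|-8|Z|$.
\end{proposition}

\begin{proof}
For distinct $i,j\in\cB$, the test guarantees
$\big(q_i/(\varphi_jd(a_i,t_j))\big)^\alpha<K^{-\alpha}\le1/(2\beta n)$. In $\cB_1$, the
left-hand side is the interference of $i$ on $j$ divided by the signal of $j$. In $\cB_2$,
it is the interference of $j$ on $i$ divided by the signal of $i$. The signals are
$\varphi_j^\alpha\ge1$ and $q_j^{-\alpha}\ge K^{-O(n\log n)}$, respectively, so our
convention on the noise applies. This proves feasibility.

Let $j\in\cS$ have center $z$. Call $j$ \emph{exceptional} if
$d(t_j,z')<K^{19}\Lambda_{z'}$ for some center $z'\ne z$ with $h(z')\le h(z)$. In this
case, Fact~\ref{fact:dist}(b) shows that $d(t_j,z)$ and $d(z,z')$ are positive and agree
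up to a factor of $2$. Define $e$ by $K^{e+2}\le d(t_j,z)<K^{e+3}$. Then the $e$-cluster
$Y$ of $z$ is not an $(e+4)$-cluster.

Distinct exceptional links $i$ and $j$ yield distinct pairs $(e,Y)$. Within one chain,
they have different $e$ by \eqref{eq:chain} and \eqref{eq:gap}. For different chains, equal
pairs would put the two centers at distance less than
$K^{e+1}\le\min\{\lambda_i,\lambda_j\}$, contrary to Fact~\ref{fact:dist}(b). By
Fact~\ref{fact:merge}, at most $8|Z|$ links are exceptional.

It remains to show that every other $j\in\cS$ passes the test. Let
$f_j=K^{7(g_j+1)}F(z)$. Then $f_j/2\le q_j/\lambda_j\le2K^2f_j$, and likewise for all
other selected links. Write $\psi_i=q_i/d(a_i,t_j)$ for $i\in\cS$. We have
$f_j/(2K)\le\psi_j=\varphi_j\le2K^2f_j$. By \eqref{eq:beep}, it suffices to prove
\[
\psi_i\le K^{-4}f_j\qquad\text{for all }i\in\cS\setminus\{j\}.
\]
Three cases are direct.
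\begin{itemize}
\item If $i$ is in a higher chain, then $\psi_i\le2F(z)\le2K^{-7}f_j$.
\item If $i$ precedes $j$ in its chain, then $\psi_i\le2q_i/\lambda_i\le4K^{-5}f_j$ by
Fact~\ref{fact:dist}(a).
\item If $i$ comes $m$ places after $j$, then $d(a_i,t_j)\ge K^{30m}\lambda_i/2$ by
\eqref{eq:gap}. So $\psi_i\le4K^{2-23m}f_j$.
\end{itemize}
Now let $i$ have a center $z'\ne z$ with $h(z')\le h(z)$. We use induction on decreasing
$h(z')$. Since $K^{7g_i}\lambda_i\le\Lambda_{z'}$, we have
$q_i\le2K^9F(z')\Lambda_{z'}$. As $j$ is not exceptional,
$d(z',t_j)\ge K^{19}\Lambda_{z'}$, and so $d(a_i,t_j)\ge d(z',t_j)/2$. Hence
\[
\psi_i\le\frac{4K^9F(z')\Lambda_{z'}}{d(z',t_j)} .
\]
If $F(z')=1$, this is at most $4K^{-10}\le K^{-4}f_j$. Otherwise $F(z')=q_k/d(a_k,z')$
for a link $k$ in a chain higher than $z'$. Both $d(a_k,z')$ and $d(z',t_j)$ are at least
$K^{19}\Lambda_{z'}$, the first by Fact~\ref{fact:dist}(c). The larger of them is at least
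$d(a_k,t_j)/2$. Therefore $\psi_i\le8K^{-10}\psi_k$. Either $k=j$, or the claim is already
known for $k$. In both cases $\psi_k\le2K^2f_j$, so
$\psi_i\le16K^{-8}f_j\le K^{-4}f_j$.
\end{proof}

\section{Deriving the Approximation Factor}\label{sec:factor}
We now combine the two parts and let the links agree on one solution.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, there is a protocol that runs for $O(\log^6n)$
slots and whp selects $\Omega(\OPT)$ links with powers satisfying the SINR constraints.
This holds in every metric space, with hidden constants independent of the metric and of
$\Delta$.
\end{theorem}

\begin{proof}
Consider one residue class of scales. Propositions~\ref{prop:chains}
and~\ref{prop:intervals} give $|\cL^*|=O(\Ex{|\cS|}+\Ex{|\cT|})$. With
Propositions~\ref{prop:chainfeasible} and~\ref{prop:freesize}(a), we obtain
\[
|\cL^*|=O\big(\Ex{|\cA|}+\Ex{|\cB_1|}+\Ex{|\cB_2|}\big).
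\]
Here, failures of the high-probability events change the expectations by at most
$n^{1-c}$, which is negligible for large $c$. For some residue class, we have
$|\cL^*|\ge\OPT/60$.

One run over all residue classes thus produces $90$ sets, and the largest has expected size
$\Omega(\OPT)$. By Propositions~\ref{prop:freefeasible} and~\ref{prop:chainfeasible}, all
of them come with feasible powers, so none is larger than $\OPT$. Hence the largest has
size $\Omega(\OPT)$ with constant probability, whatever happened before the run. Among
$O(\log n)$ runs, whp one produces such a set.

Beeps of strength $1$ and sensitivity $1$ compute an OR over the whole network. To estimate
the size of a computed set $X$, let its links beep independently with probability $2^{-h}$,
in $O(\log n)$ trials for each $h\le H$. Take the largest $h$ for which at least half of the
trials contain a beep. For nonempty $X$, a Chernoff bound gives $|X|/2<2^h<4|X|$ whp. All
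links get the same estimates and adopt the first set with the largest one.

The cost of a run is dominated by the two calls of Proposition~\ref{prop:number} for each
height, which take $O(\log^4n)$ probes in total. There are $O(\log n)$ runs, and a probe
takes $O(\log n)$ slots.
\end{proof}

\section{Multiple Channels and Scheduling}
The $k$ channel problem asks for $k$ admissible sets with the largest possible union. The
scheduling problem asks for a partition of all links into the least number $\chi$ of
admissible sets. For both, we apply the protocol repeatedly to the links not yet selected.

\begin{corollary}\label{cor:schedule}
In the model of Section~\ref{sec:model}, the links can whp compute an $O(1)$ approximation
for $k$ channels in $O(k\log^6n)$ slots. They can whp compute a schedule of length
$O(\chi\log n)$ in $O(\chi\log^7n)$ slots.
\end{corollary}

\begin{proof}
Let an optimal $k$ channel solution have $m$ links. As long as half of them are unselected,
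each repetition selects $\Omega(m/k)$ links. For scheduling, each repetition selects an
$\Omega(1/\chi)$ fraction of the remaining links. A global OR detects when none is left.
\end{proof}

\section{Lower Bounds for Weaker Models}
Finally, we remove carrier sensing and feedback in turn. The knowledge of the links stays as
in Section~\ref{sec:model}. A computed solution can be used in the next slot, so it suffices
to bound the number of successful transmissions.

In an \emph{acknowledgement-based} protocol, a link in each slot either stays silent or
transmits in one of its two directions at a power of its choice. Both endpoints learn whether
the SINR constraint was met, and nothing else. Links may use private and globally shared
coins.

\begin{theorem}\label{thm:ack}
For every acknowledgement-based protocol and all $n$ and $T$, there is an admissible set of
$n$ links on a line of which, in expectation, only $O(T\sqrt n)$ succeed at least once in the
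first $T$ slots.
\end{theorem}

The instances are nested links, as in the bound for oblivious powers in \cite{FKRV09}. We
choose the lengths by a compactness argument, which handles randomized and adaptive protocols
but gives no bound on $\Delta$. The proof is in Appendix~\ref{app:ack}.

In a protocol \emph{without feedback}, the endpoints of a link share their coins, but each
observes only its own sensing results.

\begin{theorem}\label{thm:feedback}
Let $\eta>1$ and $1\le T\le n/3$. There are a planar instance with at most $n$ links and
co-located nodes, and a randomized sensing adversary, with the following property. We have
$\OPT\ge\lfloor\sqrt{n/(3T)}\rfloor$, but under every protocol without feedback the expected
number of links whose SINR constraint holds in slot $T$ is $O(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:feedback}. A constant factor thus requires
$\Omega(\sqrt n)$ slots in the first model and $\Omega(n)$ slots in the second.

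\section{Conclusions and Open Problems}
With carrier sensing and feedback, links can realize a constant fraction of the benefit of
optimal power control in polylogarithmic time. We have not optimized the exponent $6$ or the
approximation constant. It would be interesting to know whether $O(\log n)$ slots suffice.

Our powers have an exponential range. This is unavoidable for the instances of
Appendix~\ref{app:ack}, but we do not know whether a protocol with a power limit can compete
with an optimum under the same limit. Weighted links and asynchronous starts are also open.
Finally, Theorem~\ref{thm:feedback} concerns a single slot. It leaves open whether all links
can be served in $\chi\cdot\mathrm{polylog}\,n$ slots without feedback.

\appendix
\section{Proof of Theorem~\ref{thm:ack}}\label{app:ack}
Let $\Gamma\ge4$ be a large constant. For integers $1\le u_1<\dots<u_n<v$, put $l_0=0$ and
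\[
l_i=\Gamma^{2(u_i-v)},\qquad s_i=\Gamma l_{i-1},\qquad r_i=s_i+l_i .
\]
All nodes lie in $[0,1]$. For $j<i$, we have
\begin{equation}\label{eq:line}
l_i\le d(s_j,r_i)\le2l_i,\qquad\Gamma l_{i-1}/2\le d(s_i,r_j)\le\Gamma l_{i-1}.
\end{equation}
With powers proportional to $\Gamma^{\alpha i/2}$, the interference of any $j$ on any
$i\ne j$ is at most $2^\alpha\Gamma^{-\alpha|i-j|/2}$ times the signal. So the whole set is
admissible. It remains to choose the integers.

\subsection{Successful Links Contain an Increasing Sequence}
Fix a slot and a direction, and let $X$ be the set of links whose first success occurs in this
slot and direction. A link that has seen only failures acts according to its length and the
coins alone. Let $p_i$ be the power that $i$ would use in this slot and direction after seeing
only failures. Put $\pi_i=p_i$ for the forward direction and $\pi_i=l_i^\alpha/p_i$ for the
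backward direction. Let $x_i=\lfloor\log\pi_i\rfloor$. These values are undefined if $i$ would
not transmit in this direction.

Let $a_{ji}=(\pi_j/\pi_i)(l_i/d(s_j,r_i))^\alpha$. This is the relative interference of $j$ on
$i$ in the forward direction, and of $i$ on $j$ in the backward direction. For distinct
$i,j\in X$, each $a_{ji}$ is at most $1/\beta$, and their sum is at most $|X|/\beta$.

By \eqref{eq:line}, a pair $j<i$ with $\pi_i<2\pi_j$ has $a_{ji}>2^{-\alpha-1}$. So $X$
contains $O(|X|)$ such pairs. By Tur\'an's theorem, some $X'\subseteq X$ of size $\Omega(|X|)$
contains none. The values $x_i$ are strictly increasing on $X'$. On the other hand,
$a_{ij}\le1/\beta$ and \eqref{eq:line} give $x_i-x_j\le f(u_{i-1})$ for $j<i$ in $X$, where
$f(u)=\alpha(1+2u)\log\Gamma-\log\beta+1$.

Thus, if $|X'|>k$, there are indices $i_0<\dots<i_k$ with
\begin{equation}\label{eq:event}
x_{i_0}<x_{i_1}<\dots<x_{i_k}\qquad\text{and}\qquad
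x_{i_m}-x_{i_0}\le f(u_{i_m-1})\quad\text{for }1\le m\le k .
\end{equation}

\subsection{Long Increasing Sequences Are Unlikely}
Fix a nonprincipal ultrafilter on $\mathbb N$. Let $\operatorname{Lim}$ denote the iterated
limit along it, taken first in $v$ and then in $u_n,u_{n-1},\dots,u_1$. It is linear and
monotone on bounded functions. We claim that, for fixed indices,
\begin{equation}\label{eq:limit}
\operatorname{Lim}\ \Pr[\eqref{eq:event}\text{ holds}]\le1/k! .
\end{equation}

Imagine one link of length $\Gamma^{2w}$ for every integer $w<0$, each with its own private
coins, and let $\xi_w$ be its value of $x$. Then $(x_i)_i$ has the distribution of
$(\xi_{u_i-v})_i$. For positive integers $u',u,b$, consider the indicator that $\xi_{u-v}$ and
$\xi_{u'-v}$ are defined and $\xi_{u-v}-\xi_{u'-v}=b$. Take the limit in $v$ of the
finite-dimensional distributions of these indicators. By Kolmogorov's extension theorem, it is
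realized by $\{0,1\}$-valued random variables $Y_{u',u,b}$, and $\sum_bY_{u',u,b}\le1$ almost
surely. The probability of \eqref{eq:event} tends to
\[
\sum_{\substack{0<b_1<\dots<b_k\\ b_m\le f(u_{i_m-1})\text{ for all }m}}
\Ex{\prod_{m=1}^kY_{u_{i_0},u_{i_m},b_m}} .
\]
Let $y_{u',b}$ be the weak $L^2$ limit of $Y_{u',u,b}$ in $u$ along the ultrafilter. It exists
because the unit ball is weakly compact. Almost surely, $y_{u',b}\ge0$ and
$\sum_by_{u',b}\le1$.

We treat $m=k,k-1,\dots,1$ in turn. In each step, we replace the $m$th factor by
$y_{u_{i_0},b_m}$ and then drop the upper bound on $b_m$, which can only increase the sum. To
justify the replacement, consider the limit in $u_{i_m}$. The indices $b_1,\dots,b_m$ range
over a finite set that does not depend on $u_{i_m}$. For each choice of them, the other
factors, summed over $b_{m+1},\dots,b_k$, form a bounded random variable that does not depend
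on $u_{i_m}$ either. So weak convergence applies. In the end, we are left with
\[
\Ex{\sum_{b_1<\dots<b_k}\prod_{m=1}^ky_{u_{i_0},b_m}}
\le\frac1{k!}\,\Ex{\Big(\sum_by_{u_{i_0},b}\Big)^k}\le\frac1{k!},
\]
which proves \eqref{eq:limit}.

For $k=\lceil6\sqrt n\rceil$, we have
$\binom n{k+1}/k!\le n^{k+1}/(k!)^2\le n4^{-k}\le1/n$. A union bound gives
$\operatorname{Lim}\Ex{|X'|}\le k+1$, and hence $\operatorname{Lim}\Ex{|X|}=O(\sqrt n)$. We sum
over the $T$ slots and both directions. The limit of this sum is $O(T\sqrt n)$, so some choice
of $u_1<\dots<u_n<v$ attains $O(T\sqrt n)$. \qed

\section{Proof of Theorem~\ref{thm:feedback}}\label{app:feedback}
Let $k=\lfloor\sqrt{n/(3T)}\rfloor$ and $m=kT$, and let $\Gamma$ be a large constant. For
$b=1,\dots,k$, choose points $A_b$ and $B_b$ that form, with the origin $o$, an equilateral
triangle of side $\Gamma^{-b}$. For each $b$, there is one \emph{good} link $(A_b,B_b)$. There
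are also $m$ \emph{decoys} $(A_b,o)$ and $m$ decoys $(o,B_b)$. These are $k(2m+1)\le n$ links.

With powers proportional to $l_i^{\alpha/2}$, the relative interference between the good links
$b$ and $b'$ is at most $2^\alpha\Gamma^{-\alpha|b-b'|/2}$. So $\OPT\ge k$. All decoys have an
endpoint at $o$. By Proposition~\ref{prop:sparse}, only $O(1)$ of them succeed in any slot. It
therefore suffices to show that each good link succeeds in slot $T$ with probability $O(T/m)$.

In each slot, the adversary draws $\omega\in[0,1)$ uniformly. It rounds the total power emitted
at each point, if positive, up to a number $\eta^{\omega+e}$ with $e\in\mathbb Z$. It answers
``busy'' exactly if the received power computed from these rounded values, plus noise, exceeds
the threshold. These answers are legal. The behavior of a node now depends only on its role, its
length, its location, its coins, and the rounded values.

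The \emph{share} of a node is its fraction of the power emitted at its location, or $0$ if it is
silent. Call a node \emph{noticeable} in a slot if its share is at least $\beta/(1+\beta)$ or if
omitting its power changes the rounded value. A node with share $\rho$ is noticeable with
probability $O(\rho)$ over $\omega$. A good link can succeed only if its sender is noticeable.

Fix $b$ and consider the run without the good link $b$. Along this run, simulate its sender and
its receiver as \emph{ghosts}. They get answers from the rounded values, but their transmissions
are ignored. A ghost is called noticeable if it would be so when its power is counted. If neither
ghost is noticeable in the first $T$ slots, then by induction the true run has the same rounded
values, and the good link does not succeed.

To analyze the ghost sender, replace the good link by one more decoy $(A_b,o)$ with the same
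coins. The $m+1$ decoys of this kind are symmetric. So in every slot, each node of the new decoy
has expected share at most $1/(m+1)$. With probability $1-O(T/m)$, neither node is noticeable in
the first $T$ slots. In this event, the rounded values agree with those of the run without the
link. The new sender has the same role, length, location and coins as the ghost sender. Hence the
two behave identically, and the ghost sender is not noticeable either.

The same argument with one more decoy $(o,B_b)$ applies to the ghost receiver. So the good link
succeeds with probability $O(T/m)=O(1/k)$. \qed

\end{document}
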